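\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}

\begin{document}
\title[Vintage capital with ongoing progress]{Irreversible Investment with
Vintage Capital and Ongoing Technological Progress:\\
Equilibrium Distributions or Perpetual Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the long run behavior of optimal investment with vintage
capital when the productivity $f$ of new machines grows without bound.
Revenue is strongly concave, and investment in new and used machines is
irreversible, with linear-quadratic costs. We assume that $f$ grows
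exponentially or at a regular polynomial rate, and that the most economical
age of purchase is unique and nondegenerate. If machines depreciate at a
positive constant rate, the age distribution of capacity converges to an
explicit equilibrium distribution along every optimal path. If machines keep
their capacity until they are scrapped, convergence from all initial dates
and stocks is equivalent to $\int^\infty f^{-2}=\infty$ when new machines are
the best buy, and to $\int^\infty f^{-2/3}=\infty$ when used machines are. When
the relevant integral is finite, as it is at every exponential rate of
progress, each optimal path without depreciation is weakly asymptotic to a
rotating wave. For every sufficiently late initial date, the wave is
nonconstant on a nonempty open set of initial stocks. Replacement echoes can
therefore last forever in a strictly concave problem.

\bigskip
\noindent\textit{Key words}: Vintage Capital; Technological Progress;
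Equilibrium Distributions; Replacement Echoes; Turnpike Property.

\medskip
\noindent\textit{JEL classification}: C61, C62, E22, O33
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A firm that buys many machines at one date must replace many at a later
date. Whether such echoes fade, leaving an age distribution of capital that
does not depend on history, is a basic question of vintage capital theory.
For a fixed technology, Faggian, Gozzi and Kort \cite{FGK} compute the
candidate limit, which they call the equilibrium distribution. With quadratic
revenue they find that it shrinks once productivity is high, and they read
this as a prediction about technological progress. They also point out that
their equilibrium does not exist if progress never stops. Yet ongoing progress
is the main reason for distinguishing vintages.

This paper determines the long run in that case. We take the model of
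\cite[Section 6.1]{FGK} with more general revenues and prices, make investment
irreversible, and let the productivity $f(v)$ of vintage $v$ grow
exponentially or polynomially. We assume that one nondegenerate age $s^*$ is
the best buy (Assumptions \ref{ass}). The results concern the age distribution
of \emph{capacity}, that is, of capital weighted by productivity.

\begin{itemize}
\item[(a)] Output converges, and the ages at which the firm buys tend to
$s^*$. With a positive depreciation rate, capacity converges to an explicit
distribution (Theorem \ref{th:decay}).
\item[(b)] Without depreciation, capacity converges from all initial dates
and stocks if and only if
\[
\int^\infty\frac{dt}{f(t)^{2}}=\infty\quad(s^*=0),\qquad\qquad
\int^\infty\frac{dt}{f(t)^{2/3}}=\infty\quad(s^*>0)
\]
(Theorem \ref{th:main}).
\item[(c)] Without depreciation and with a finite integral, every optimal
path is weakly asymptotic to a rotating wave. A firm that starts late, with
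the long run level of output and a bounded distribution supported on ages
above $s^*$, approximately reproduces that distribution forever (Theorem
\ref{th:wave}).
\end{itemize}

These results hold at every positive discount rate. The mechanism is simple.
Demand saturates, so progress reduces the number of machines, and quadratic
adjustment costs lose weight against purchase prices. The incentive to smooth
investment never vanishes, but its total effect over all future replacements
can be finite. For $f(t)\sim t^\gamma$ the critical exponents are $1/2$ and
$3/2$. Linear progress lies between them, so in that case the second-hand
market decides whether echoes can survive.

Section \ref{sec:model} presents the model, and Section \ref{sec:theory}
reduces it to an equation for one shadow price. Section \ref{sec:main} states
the main theorems, and Section \ref{sec:sens} applies them to two special
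cases. The proofs are in the appendices. Sections \ref{sec:main} and
\ref{sec:sens} can be read without Section \ref{sec:theory}.

\subsection{Literature Review}

On the economic side, the model with investment at all ages is due to Barucci
and Gozzi \cite{BG1}. Their treatment of technological progress \cite{BG2} has
linear revenue, so that vintages do not interact. Feichtinger et al.\
\cite{FHKV} combine progress with market power and study the waves caused by a
breakthrough. That paper and \cite{FGK} are the closest to this one.
Equilibrium points for a fixed technology were studied earlier in \cite{Fa},
and \cite{FFFG} is a recent survey.

In optimal growth, everlasting echoes are known under linear utility
\cite{BGL}. With strictly concave utility, damped echoes were found
numerically in \cite{BGLM} and analytically, for the AK model, in
\cite{BLPR}. See also \cite{BR} for general depreciation schedules and
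\cite{AD} for explicitly solvable models. We know of no earlier criterion that
separates damped from perpetual echoes by the speed of progress.

On the mathematical side, we view a machine as an arc from its purchase date
to its retirement date, as in capacity scheduling \cite{VW}. This gives a
nonlocal equation with a comparison principle. Our Lyapunov functional
compares a solution with all constant levels, in the manner of Kru\v zkov
\cite{Kr}. Its sign rests on a monotonicity inequality of the kind used by
Zames and Falb \cite{ZF}. We also use an elementary case of the nonlocal
Poincar\'e inequality \cite{Po}. All that is needed of these ideas is proved
below.

\section{The optimal investment model with technological progress}
\label{sec:model}

Let $K(t,s)$ be the stock of machines of age $s\in[0,\bar s]$ at time $t$,
where $\bar s<\infty$. Given an initial date $t_0\ge0$ and a nonnegative stock
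$x\in L^2(0,\bar s)$,
\begin{equation}\label{state}
\partial_tK+\partial_sK+\mu K=u_1(t,s),\qquad K(t,0)=u_0(t),\qquad
K(t_0,\cdot)=x .
\end{equation}
A machine built at date $v$ yields $f(v)$ units of output. Capacity and output
are
\[
k(t,s)=f(t-s)K(t,s),\qquad Q(t)=\int_0^{\bar s}k(t,s)\,ds .
\]
The firm maximizes
\begin{equation}\label{payoff}
\int_{t_0}^\infty e^{-\lambda t}\Big[R(Q)-q(0)u_0-\beta_0u_0^2
-\int_0^{\bar s}\big(q(s)u_1+\beta_1(s)u_1^2\big)ds\Big]dt
\end{equation}
over controls $u_0,u_1\ge0$ in $L^2_\lambda$, the space of square integrable
functions for the weight $e^{-\lambda t}$. The constraint $K\ge0$ then holds
automatically. The case $\mu=0$ is the classical ``one-hoss shay''.

\subsection{Revenues, costs and technology}

Put $\rho=\lambda+\mu$ and $g=f'/f$. The following assumptions are in force
throughout.

\begin{ass}\label{ass}\
\begin{enumerate}[(i)]
\item $\lambda>0$ and $\mu\ge0$. The revenue $R\in C^2(\mathbb R)$ has
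$R'(0)>0$, and $R''$ lies between two negative constants. We write $\bar Q>0$
for its maximizer.
\item $\beta_0>0$, and $q,\beta_1$ are positive and $C^\infty$ on
$[0,\bar s]$.
\item $f$ is positive, nondecreasing and $C^\infty$ on $[-\bar s,\infty)$.
Either $g$ is a positive constant (\emph{exponential progress}), or
$\liminf_{t\to\infty}tg(t)>0$ and $g^{(i)}(t)=O(t^{-1-i})$ for all $i\ge0$
(\emph{polynomial progress}). We write $g_\infty=\lim_{t\to\infty}g(t)$.
\item The function
\[
\pi(s)=\frac{q(s)e^{g_\infty s}}{1-e^{-(\rho+g_\infty)(\bar s-s)}},
\qquad 0\le s<\bar s,
\]
has a unique minimizer $s^*$, and one of the following holds:
\begin{itemize}
\item[(N)] $s^*=0$ and $\pi'(0)>0$ (new machines are the best buy);
\item[(U)] $s^*>0$ and $\pi''(s^*)>0$ (used machines are the best buy).
\end{itemize}
\end{enumerate}
\end{ass}

Polynomial progress includes $f(t)=t^\gamma(\log t)^{\gamma'}$ for large $t$,
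with $\gamma>0$ and $\gamma'\in\mathbb R$. Asymptotically, $\pi(s)/f(t)$ is the
cost of a perpetual chain of replacements bought at age $s$, if adjustment
costs are ignored. We set $\ell^*=\bar s-s^*$, $\pi^*=\pi(s^*)$, and
\begin{equation}\label{scales}
\theta=1,\quad\delta=f^{-1}\ \text{ in case (N)};\qquad
\theta=\tfrac23,\quad\delta=f^{-1/3}\ \text{ in case (U)}.
\end{equation}

\section{The theoretical framework}\label{sec:theory}

\subsection{Notation}

A purchase is indexed by its date $t$ and its remaining life $\ell=\bar s-s$.
Its vintage is $v=t+\ell-\bar s$. Let $\nu$ be the measure on $[0,\bar s]$
with density $1/(2\beta_1(\bar s-\ell))$ and an atom of mass $1/(2\beta_0)$ at
$\bar s$. Let $\Gamma=(R')^{-1}$. The letters $c,C$ denote positive constants.

A smooth function of $(t,\ell)$, defined for large $t$, has \emph{order} $-n$
if each derivative $\partial_t^i\partial_\ell^m$ of it is $O(t^{-n-i})$. It is
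\emph{regular} if it is the sum of a smooth function of $\ell$ and a function
of order $-1$. The ratios $f(t+\ell)/f(t)$ and $f(v)/f(t)$ are regular, with
positive limits. Under either type of progress, $f\to\infty$ and $g\ge c/t$
for large $t$.

\subsection{Optimality conditions}

\begin{prop}\label{pr:foc}
There is a unique optimal control. The optimal control and the marginal
revenue $p=R'(Q)$ depend continuously on $x$, with values in $L^2_\lambda$.
The shadow price $P(t)=\int_0^\infty e^{-\rho\tau}p(t+\tau)\,d\tau$ satisfies
$e^{-\rho t}P(t)\to0$. The capacity bought at date $t$ is distributed as
$y(t,\ell)\,\nu(d\ell)$, and
\begin{equation}\label{flow}
p=\rho P-P',\qquad
y(t,\ell)=f(v)^2\Big(P(t)-e^{-\rho\ell}P(t+\ell)
-\frac{q(\bar s-\ell)}{f(v)}\Big)^+ .
\end{equation}
\end{prop}

For $t\ge t_0+\bar s$, integration along characteristics gives
\begin{equation}\label{k}
k(t,s)=\int_{\ell\ge\bar s-s}e^{-\mu(\ell-\bar s+s)}\,
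y(t+\bar s-s-\ell,\ell)\,\nu(d\ell),
\end{equation}
and hence $\Gamma(p)=Q=N$, where
\begin{equation}\label{N}
N(t)=\int\!\!\int_{t-\ell}^te^{-\mu(t-\tau)}y(\tau,\ell)\,d\tau\,\nu(d\ell).
\end{equation}
Note that
\begin{equation}\label{N'}
N'(t)+\mu N(t)=\int\big[y(t,\ell)-e^{-\mu\ell}y(t-\ell,\ell)\big]\,d\nu .
\end{equation}

\subsection{A comparison principle}

Any trial price $\tilde P$ defines $\tilde p,\tilde y,\tilde N$ through
\eqref{flow} and \eqref{N}.

\begin{defi}
A bounded $\tilde P\in C^2([a-\bar s,\infty))$ is a \emph{supersolution} on
$[a,\infty)$ if $(\frac d{dt}+\mu)(\tilde N-\Gamma(\tilde p))\ge0$ there. It is
a \emph{subsolution} if the opposite inequality holds.
\end{defi}

For $a\ge t_0$, let $j(t)$ be the rate at which the capacity held at date $a$
retires at date $t>a$. Its counterpart for a trial price is
$\tilde\jmath(t)=\int_{\ell>t-a}e^{-\mu\ell}\tilde y(t-\ell,\ell)\,d\nu$.

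\begin{lemma}\label{lm:comp}\
\begin{enumerate}[(i)]
\item Let $a\ge t_0+\bar s$. If $\tilde P$ is a supersolution on $[a,\infty)$
and $P\le\tilde P$ on $[a-\bar s,a]$, then $P\le\tilde P$ on $[a,\infty)$. The
same holds for subsolutions, with both inequalities reversed.
\item Let $a=t_0$. If $\tilde P$ is a supersolution on $[a,\infty)$ with
$p(a)\le\tilde p(a)$ and $j\le\tilde\jmath$, then $P\le\tilde P$ on
$[a,\infty)$.
\item Let $a\ge t_0$, and let $\tilde P$ be a subsolution on $[a,\infty)$ with
$\tilde y\equiv0$ and $\Gamma(\tilde p)>0$. There is $a'\in[a,a+\bar s]$ such
that $P\ge\tilde P$ on $[a',\infty)$, while $y=0$ and $p\le\tilde p$ on
$[a,a')$.
\end{enumerate}
\end{lemma}

\subsection{The scaled price}

We measure $P$ against a price at which the best purchase almost exactly
breaks even.

\begin{lemma}\label{lm:P0}
There is a regular function $\Pi(t)$ with limit $\pi^*$ such that, with
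$P^0=\Pi/f$, the function
\[
U(t,\ell)=f(t)\Big[\frac{q(\bar s-\ell)}{f(v)}-P^0(t)
+e^{-\rho\ell}P^0(t+\ell)\Big]
\]
has, for large $t$, the form
\[
U=r(t)+\kappa\,(\bar s-\ell)\ \text{ in case \rm(N)},\qquad
U=r(t)+\kappa\,(\ell-L(t))^2\ \text{ in case \rm(U)}.
\]
Here $\kappa(t,\ell)\ge c$ is regular, $L$ is regular with limit $\ell^*$, and
$fr$ has order $-2$. Under exponential progress, $r\equiv0$ and
$L\equiv\ell^*$.
\end{lemma}

In case (N) we put $L\equiv\bar s$. Define the \emph{scaled price} $W$ by
\[
P=P^0+f^{-1-\theta}W .
\]
Then \eqref{flow} becomes
\begin{equation}\label{yW}
y(t,\ell)=G\,\big(W(t)-b\,W(t+\ell)-f(t)^\theta U(t,\ell)\big)^+,
\end{equation}
where
\[
G=\frac{f(v)^2}{f(t)^{1+\theta}},\qquad
b=e^{-\rho\ell}\Big(\frac{f(t)}{f(t+\ell)}\Big)^{1+\theta}\le e^{-\rho\ell}.
\]
If $|W|\le M$, then for large $t$ the purchases $y$ vanish outside a band
\[
\Omega=\{(t,\ell):|\ell-L(t)|\le C\delta(t)\},\qquad C=C(M).
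\]
We have $G\asymp1$ in case (N) and $G\asymp1/\delta$ in case (U), and
$L'\to0$. Hence, for large $t$,
\begin{equation}\label{mass}
\int(G1_\Omega)(t,\ell)\,d\nu+\int(G1_\Omega)(t-\ell,\ell)\,d\nu\le C .
\end{equation}
We write $p_w,y_w,N_w$ for the quantities associated with a constant scaled
price $w$.

\begin{lemma}\label{lm:flux}\
\begin{enumerate}[(i)]
\item There are $z_0,t_1,C$ with the following property. Let $M\ge1$,
$z=Mf^{-\theta}$ and $\varepsilon=t^{-2}+g\sqrt z$. Let $\tilde P$ have scaled
price $MV$, where $V\in C^1$ and $|V|,|V'|\le1$. If $t\ge t_1$ and
$z(t-\bar s)\le z_0$, then
\[
\Big|M^{-1/\theta}\tilde N'(t)-\int\big(V'(\tau)-bV'(\tau+\ell)\big)\,
m_t(d\tau,d\ell)\Big|\le C\varepsilon(t),
\]
where $m_t$ is a nonnegative measure of mass at most $C$ on
$[t-\bar s,t]\times[\ell^*/2,\bar s]$. If also
$V\ge V_0:=(1+e^{-\rho\ell^*/2})/2$, then $m_t$ has mass at least $1/C$, and
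both $\tilde N(t)$ and $\int\tilde y(t-\ell,\ell)\,d\nu$ are at least
$M^{1/\theta}/C$.
\item There is $c_0>0$ such that, with $\varphi(w)=c_0(w^+)^{1/\theta}$,
uniformly for bounded $w$ as $t\to\infty$,
\begin{gather*}
\int y_w(t,\ell)\,d\nu\to\varphi(w),\qquad
\int y_w(t-\ell,\ell)\,d\nu\to\varphi(w),\\
\int(\ell-L(t))\,y_w(t,\ell)\,d\nu=O(\delta^2),\qquad
N_w'=O(t^{-2}+gf^{-\theta/2}).
\end{gather*}
\end{enumerate}
\end{lemma}

The next result shows that this scaling fits every optimal path.

\begin{prop}\label{pr:bound}\
\begin{enumerate}[(i)]
\item For each $(t_0,x)$ there are $M,a,C$ such that $|W|\le M$ on
$[a,\infty)$ and, for $t\ge a+\bar s$,
\begin{equation}\label{bounds}
\|k(t,\cdot)\|_\infty\le C,\qquad |Q(t)-\bar Q|\le Cf(t)^{-1/2}.
\end{equation}
The same constants serve for all initial stocks near $x$.
\item Let $\mu=0$. Let $k_0\ge0$ be bounded, with compact support in
$(s^*,\bar s]$ and integral $\bar Q$, and take $k(t_0,\cdot)=k_0$. There are
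$M,C$ such that, for all large $t_0$, \eqref{bounds} holds for every
$t\ge t_0$, and there is $a\in[t_0,t_0+\bar s]$ with $y=0$ before $a$ and
$|W|\le M$ from $a$ on.
\end{enumerate}
\end{prop}

\section{Equilibrium distributions and cycles}\label{sec:main}

\begin{defi}
The \emph{equilibrium distribution of capacity} is
\[
k^*(s)=\bar Q\;\frac{e^{-\mu(s-s^*)}}{\int_0^{\ell^*}e^{-\mu\tau}d\tau}\;
1_{\{s>s^*\}} .
\]
\end{defi}

\begin{theo}\label{th:decay}
Let Assumptions \ref{ass} hold. Along every optimal path, $Q(t)\to\bar Q$ and
the set of ages at which the firm buys shrinks to $s^*$. If $\mu>0$, then
$k(t,\cdot)\to k^*$ in $L^2(0,\bar s)$.
\end{theo}

In particular, the number of machines declines like $1/f$, as the comparative
statics of \cite{FGK} suggest. Depreciation spreads replacements over time
whatever the firm does. Without it, only economic incentives can damp an echo.
The main theorem says exactly when they suffice.

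\begin{theo}\label{th:main}
Let Assumptions \ref{ass} hold with $\mu=0$. The following are equivalent.
\begin{enumerate}[(a)]
\item For every $(t_0,x)$, $k(t,\cdot)\to k^*$ in $L^2(0,\bar s)$.
\item For every $(t_0,x)$, $k(t,\cdot)$ has a weak limit as $t\to\infty$.
\item $\int^\infty\delta^2\,dt=\infty$; that is, $\int^\infty f^{-2}dt=\infty$
in case {\rm(N)}, and $\int^\infty f^{-2/3}dt=\infty$ in case {\rm(U)}.
\end{enumerate}
\end{theo}

To describe what happens when (c) fails, fix a primitive $\vartheta$ of $1/L$.
It does not depend on the initial data, and $\vartheta'\to1/\ell^*$. In case
(N), and under exponential progress, one can take $\vartheta(t)=t/\ell^*$. For
a $1$-periodic function $F$, define the \emph{rotating wave}
\[
k_F(t,s)=F\Big(\vartheta(t)+\frac{\bar s-s}{\ell^*}\Big)\,1_{\{s>s^*\}} .
\]

\begin{theo}\label{th:wave}
Let Assumptions \ref{ass} hold with $\mu=0$ and
$\int^\infty\delta^2\,dt<\infty$.
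\begin{enumerate}[(i)]
\item For every $(t_0,x)$ there is a bounded $1$-periodic $F\ge0$, with mean
$\bar Q/\ell^*$, such that $k(t,\cdot)-k_F(t,\cdot)\to0$ weakly in
$L^2(0,\bar s)$. For fixed $t_0$, the map $x\mapsto F$ is continuous into
$L^2(0,1)$ with its weak topology.
\item Let $k_0\ge0$ be bounded, with compact support in $(s^*,\bar s]$ and
integral $\bar Q$. Let $F_{t_0}$ be the profile obtained from
$k(t_0,\cdot)=k_0$. Then $k_{F_{t_0}}(t_0,\cdot)\to k_0$ weakly as
$t_0\to\infty$.
\item For every sufficiently large $t_0$, the nonnegative stocks $x$ with
nonconstant $F$ form a nonempty, relatively open set. From these stocks,
$k(t,\cdot)$ has no weak limit.
\end{enumerate}
\end{theo}

\begin{rem}
The exponents have an informal explanation. In case (U), spreading purchases
over an age range of width $\delta$ raises the unit price by about $\delta^2$
and leaves a unit adjustment cost of about $1/(f\delta)$. The best width is
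$f^{-1/3}$, so each replacement adds a variance $f^{-2/3}$ to the retirement
dates. In case (N), almost all purchases are new machines. Smoothing then
requires output to deviate from its target, and the gain from doing so is only
of order $f^{-2}$.
\end{rem}

\begin{rem}
We do not claim that cycles occur from every initial date, or that the
convergence to the wave is strong. Reversible investment and general age
profiles of productivity are not covered.
\end{rem}

\section{Sensitivity analysis in two special cases}\label{sec:sens}

As in \cite[Section 6]{FGK}, let $q(s)=q_0e^{-\omega s}$. Put
$\bar\rho=\rho+g_\infty$. Then
\[
(\log\pi)'(s)=g_\infty-\omega+\frac{\bar\rho}{e^{\bar\rho(\bar s-s)}-1},
\qquad(\log\pi)''>0 .
\]
Let $\hat\omega=g_\infty+\bar\rho/(e^{\bar\rho\bar s}-1)$. Case (N) holds if
$\omega<\hat\omega$. Case (U) holds if $\omega>\hat\omega$, and then
\[
\ell^*=\frac1{\bar\rho}\log\Big(1+\frac{\bar\rho}{\omega-g_\infty}\Big).
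\]
The next two statements follow at once from Section \ref{sec:main}.

\subsection{Power progress}

\begin{cor}
Let $\mu=0$, $\omega\ne\hat\omega$ and $f(t)=(1+\bar s+t)^\gamma$ with
$\gamma>0$. Capacity converges from all initial dates and stocks if and only
if $\gamma\le1/2$ when $\omega<\hat\omega$, and if and only if $\gamma\le3/2$
when $\omega>\hat\omega$.
\end{cor}

For the values $\lambda=0.1$ and $\bar s=10$ of \cite{FGK}, with $\mu=0$, one
finds $\hat\omega\approx0.058$. Under linear progress, all echoes die out if
second-hand prices fall with age at a higher rate than this. Some last forever
if they fall at a lower rate.

\subsection{Exponential progress}

\begin{cor}
Let $\mu=0$, $\omega\ne\hat\omega$ and $f(t)=e^{gt}$ with any $g>0$. Along
every optimal path, capacity is weakly asymptotic to an $\ell^*$-periodic
function of time. If the initial productivity $f(t_0)$ is large enough, this
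function is nonconstant for a nonempty open set of initial stocks.
\end{cor}

With $\lambda=0.1$, $\bar s=10$, $\omega=0.25$ and $g=0.02$, the period is
$\ell^*\approx3.5$.

\appendix

\section{Proofs of Section \ref{sec:theory}}

\noindent\textbf{Proof of Proposition \ref{pr:foc}.}
The payoff is strictly concave and coercive on the cone of nonnegative
controls, and it is finite at $u=0$. It is upper semicontinuous by Fatou's
lemma, since $R$ is bounded above. So it has a unique maximizer. The optimal
payoff is finite and $R$ is strongly concave, so $Q$ and $p$ lie in
$L^2_\lambda$. As $\rho\ge\lambda$, the price $P$ is well defined,
$p=\rho P-P'$ and $e^{-\rho t}P\to0$. Variations with compact support give
\[
2\beta_1(s)u_1(t,s)=\Big(f(t-s)\int_0^{\bar s-s}e^{-\rho\tau}p(t+\tau)\,d\tau
-q(s)\Big)^+,
\]
and the same expression at $s=0$ for $2\beta_0u_0(t)$. This is \eqref{flow}.
Adding the variational inequalities for two stocks $x,\hat x$ gives
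\[
\|u-\hat u\|^2_{L^2_\lambda}+\|p-\hat p\|^2_{L^2_\lambda}
\le C\|p-\hat p\|_{L^2_\lambda}\|x-\hat x\|_{L^2},
\]
which proves continuity.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:comp}.}
Put $Z=e^{-\rho t}(P-\tilde P)$ and $J=\Gamma(p)-\Gamma(\tilde p)$. Since
$Z'=e^{-\rho t}(\tilde p-p)$, the functions $J$ and $Z'$ have the same sign. By
\eqref{flow},
\begin{equation}\label{sign}
(y-\tilde y)(t,\ell)\,\big(Z(t)-Z(t+\ell)\big)\ge0,
\end{equation}
and $y=\tilde y$ where the second factor vanishes. For $\eta>0$, let
$\chi=(Z-\eta)^+$ for a supersolution, and $\chi=-(-Z-\eta)^+$ for a
subsolution. In both cases $\chi$ is a nondecreasing function of $Z$. It
vanishes for large $t$, because $Z\to0$.

Since $Q-\tilde N-J=\Gamma(\tilde p)-\tilde N$, we have
$\chi\cdot(e^{\mu t}(Q-\tilde N-J))'\le0$. Integrate this over $(a,\infty)$,
using \eqref{N'} and the fact that $Q'+\mu Q$ equals purchases minus
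retirements. We obtain
\begin{multline*}
\int_a^\infty\!\!\int e^{\mu t}(y-\tilde y)\big(\chi(t)-\chi(t+\ell)\big)
d\nu\,dt+\int_a^\infty e^{\mu t}\chi'J\,dt\\
+\int_a^\infty e^{\mu t}\chi\,(\tilde\jmath-j)\,dt+e^{\mu a}\chi(a)J(a)\le0 .
\end{multline*}
The first term is nonnegative, and the second is positive unless
$\chi\equiv0$. So $\chi\equiv0$ whenever the last two terms are nonnegative.

In (ii) they are nonnegative by hypothesis. In (i), $\chi(a)=0$. If
$\chi(t)>0$, then $Z(t)>Z(\tau)$ for all $\tau\in[a-\bar s,a]$, so
$j(t)\le\tilde\jmath(t)$ by \eqref{sign}. The subsolution case is symmetric.
Letting $\eta\to0$ proves (i) and (ii).

In (iii), $\tilde\jmath=0\le j$. Start the argument from any $\tau\ge a$, with
$\eta>\max\{-Z(\tau),0\}$. It gives $Z\ge\min\{Z(\tau),0\}$ on
$[\tau,\infty)$. Let $a'=\inf\{t\ge a:Z(t)\ge0\}$. Then $Z\ge0$ from $a'$ on.
For $\tau\in[a,a')$ we have $Z\ge Z(\tau)$ on $[\tau,\infty)$, so
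$y(\tau,\cdot)=0$ and $p(\tau)\le\tilde p(\tau)$. Thus $Q>0$ on $[a,a')$
although nothing is bought there. This forces $a'\le a+\bar s$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:P0}.}
For any regular $\Pi$ with limit $\pi^*$, the function $U$ is regular, with
limit
\[
U_\infty(\ell)=q(\bar s-\ell)e^{g_\infty(\bar s-\ell)}
-\pi^*\big(1-e^{-(\rho+g_\infty)\ell}\big).
\]
This limit is positive on $[0,\bar s]$ except at $\ell^*$. There it has a
simple zero in case (N) and a nondegenerate double zero in case (U). So for
large $t$, $U(t,\cdot)$ has a unique minimizer $L(t)$. It equals $\bar s$ in
case (N), and it is regular in case (U) by the implicit function theorem.
Taylor's formula with integral remainder gives the stated form, with
$r=\min_\ell U$ of order $-1$.

Under exponential progress, $\Pi\equiv\pi^*$ gives $U=U_\infty$ and $r=0$.
Under polynomial progress, suppose that $r$ has order $-n$, and consider
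$\Pi+\sigma r/(1-e^{-\rho\ell^*})$ for $\sigma\in[0,1]$. The corresponding
minimizers $L_\sigma$ are regular, uniformly in $\sigma$. By the envelope
theorem, the derivative of the minimum with respect to $\sigma$ is
\[
-\frac1{1-e^{-\rho\ell^*}}\Big[r(t)-e^{-\rho L_\sigma}
\frac{f(t)}{f(t+L_\sigma)}\,r(t+L_\sigma)\Big].
\]
This is $-r(t)$ plus a term of order $-n-1$. So the minimum at $\sigma=1$ has
order $-n-1$. Since $f$ has finite order, finitely many such steps from
$\Pi\equiv\pi^*$ make $fr$ of order $-2$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:flux}.}
Label the purchases made at date $\tau$ by $\xi$, where
\[
\ell=L(\tau)+\sqrt{z(\tau)}\,\xi\ \text{ in case (U)},\qquad
\ell=\bar s-z(\tau)\,\xi\ \text{ in case (N)}.
\]
By \eqref{yW} and Lemma \ref{lm:P0}, only labels in a fixed bounded set are
active. For small $z_0$ and large $t_1$ they all have $\ell\ge\ell^*/2$, and in
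case (U) the atom of $\nu$ is inactive. In case (N) we count the atom as one
more label, of unit mass. Put $S=V(\tau)-bV(\tau+\ell)-r(\tau)/z(\tau)$. Then
$\tilde y\,d\nu=M^{1/\theta}Y(\tau,\xi)\,d\xi$, with
\begin{equation}\label{Y}
Y=\begin{cases}
\sigma_1\,(S-\kappa\xi^2)^+&\text{in case (U)},\\
z\,\sigma_1\,(S-\kappa\xi)^+&\text{in case (N), off the atom},\\
\sigma_0\,S^+&\text{in case (N), on the atom}.
\end{cases}
\end{equation}
Here $\sigma_i=f(v)^2/(2\beta_if(\tau)^2)$ is regular, with a positive limit.

At fixed $\xi$, the $\tau$-derivatives of $\ell$, $\sigma_i$, $\kappa$, $b$,
$z$ and $r/z$ are $O(\varepsilon)$, uniformly in $M$. Hence, almost
everywhere,
\[
\partial_\tau Y=\sigma\,1_{\{Y>0\}}\big(V'(\tau)-bV'(\tau+\ell)\big)
+O(\varepsilon),
\]
where $\sigma$ is the factor in front of the positive part in \eqref{Y}. Let
$\tau_\xi(t)$ solve $\tau+\ell(\tau,\xi)=t$. Then $\tau_\xi'=1+O(\varepsilon)$,
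and
\begin{align*}
M^{-1/\theta}\tilde N(t)&=\int\!\!\int_0^{t-\tau_\xi(t)}
e^{-\mu\zeta}\,Y(t-\zeta,\xi)\,d\zeta\,d\xi,\\
M^{-1/\theta}\int\tilde y(t-\ell,\ell)\,d\nu&=
\int\tau_\xi'(t)\,Y(\tau_\xi(t),\xi)\,d\xi .
\end{align*}
Differentiating the first formula gives the estimate in (i). The measure
$m_t$ is the image of $e^{-\mu(t-\tau)}\sigma1_{\{Y>0\}}\,d\tau\,d\xi$ on
$\{\tau_\xi(t)<\tau<t\}$. If $V\ge V_0$, then $S\ge c$. So $Y\ge c$ for small
$|\xi|$ in case (U), and on the atom in case (N). This gives the lower bounds.

For (ii), fix $M\ge|w|$ and take $V=w/M$. The two limits follow from
\eqref{Y}, because $\int(S-\kappa\xi^2)^+d\xi$ is a constant multiple of
$(S^+)^{3/2}$ when $S$ and $\kappa$ are frozen. The bound on $N_w'$ follows from
(i). In case (U), $\ell-L=O(\delta)$ is odd in $\xi$, and $Y$ is even up to
$O(\delta)$. In case (N), the labels off the atom have mass $O(\delta)$ and
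$\ell-L=O(\delta)$. In both cases the first moment is $O(\delta^2)$.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:bound}.}

\emph{Claim 1: For large $a$, the scaled price $-1$ satisfies the hypotheses
of Lemma \ref{lm:comp}(iii).}
We have $U>0$ for $\ell<\ell^*/2$. For $\ell\ge\ell^*/2$ we have $1-b\ge c$ and
$f^\theta U\ge f^\theta r\to0$. So $y_{-1}=0$ by \eqref{yW}. Also $p_{-1}\to0$
and
\[
p_{-1}'=-\big((\rho+g_\infty)\pi^*+o(1)\big)\,g/f<0 .
\]
Hence $\Gamma(p_{-1})$ is positive and increasing, which proves the claim. It
follows that $W\ge-1$ from a date that does not depend on $x$.

\smallskip
\emph{Claim 2: $\limsup_{t\to\infty}f(P-P^0)\le0$.}
Fix $h_0>0$. For $M\ge0$ and $\eta\in(0,1)$, put $h=h_0+Mt^{-\eta}$ and
$\tilde P=P^0+h/f$. Then $\tilde y=f(t)X$, where
\[
X=\frac{f(v)^2}{f(t)^2}\Big(h(t)-e^{-\rho\ell}\frac{f(t)}{f(t+\ell)}h(t+\ell)
-U\Big)^+ .
\]
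The function $h$ is nonincreasing and $U$ is small near $\ell^*$. So for large
$t$,
\[
\int_{\ell\ge\ell^*/2}X\,d\nu\ge ch,\qquad
|\partial_tX|\le Ch\,(\eta t^{-1}+t^{-2}).
\]
The constants and the threshold for $t$ depend on $h_0$, but not on $M$ or
$\eta$. For $\ell\ge\ell^*/2$ we also have
$1-e^{-\mu\ell}f(t-\ell)/f(t)\ge c(g+\mu)$. Then \eqref{N'} gives
\[
\tilde N'+\mu\tilde N\ge fh\,\big[c(g+\mu)-C(\eta t^{-1}+t^{-2})\big],
\]
while $|(\frac d{dt}+\mu)\Gamma(\tilde p)|\le Ch(g+\mu)$. Since $g\ge c/t$, we
can fix $\eta$ small and then $a\ge t_0+\bar s$ large, so that $\tilde P$ is a
supersolution on $[a,\infty)$ for every $M$. Choose $M$ with $P\le\tilde P$ on
$[a-\bar s,a]$. By Lemma \ref{lm:comp}(i) the upper limit is at most $h_0$, and
$h_0$ is arbitrary.

\smallskip
\emph{Claim 3: There are $A,M_0,z_0,t_1$ with the following property. Let
$M\ge M_0$, $z=Mf^{-\theta}$, $a\ge t_1$ and $z(a-\bar s)\le z_0$. Put
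$V=1-A(t^{-1}+\sqrt z)$. Then $V_0\le V\le1$ on $[a-\bar s,\infty)$, and the
scaled price $MV$ gives a supersolution on $[a,\infty)$ with $\tilde p>0$.}

We have $V'=A(t^{-2}+\theta g\sqrt z/2)$. For any given $A$, a small $z_0$ and
a large $t_1$ ensure that $V\ge V_0$, that $|V'|+|V''|\le\min\{1,g\}$, and that
$\tilde p>0$. Then $|\Gamma(\tilde p)'|\le Cg/f\le C\varepsilon$. Moreover
$V'(\tau+\ell)\le(1+o(1))V'(\tau)$, and $b\le e^{-\rho\ell^*/2}$ on the support
of $m_t$. So Lemma \ref{lm:flux}(i) gives
\[
\tilde N'\ge M^{1/\theta}(cA-C)\,\varepsilon,\qquad
\tilde N\ge M^{1/\theta}/C .
\]
The constants $c,C$ do not depend on $A$ or $M$. For large $A$ and $M_0$ we get
$\tilde N'\ge\Gamma(\tilde p)'$ and $\tilde N\ge\bar Q\ge\Gamma(\tilde p)$. This
proves the claim.

\smallskip
We now prove (i). For large $a$, take $M=z_0f(a-\bar s)^\theta$ in Claim 3. On
$[a-\bar s,a]$ we have $f(\tilde P-P^0)=zV\ge cz_0$, with $c$ independent of
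$a$. By Claim 2 we can fix $a$ so that $P<\tilde P$ on this interval. By
Proposition \ref{pr:foc}, the strict inequality persists for nearby stocks.
Lemma \ref{lm:comp}(i) and Claim 1 give $-1\le W\le M$ from some date on, which
we call $a$ again.

By \eqref{k}, \eqref{N'} and \eqref{mass}, the functions $k$, $Q$ and $Q'$ are
bounded for $t\ge a+\bar s$. Hence so are $p$, $p'$ and
$P''=\rho P'-p'$. Since $P=O(1/f)$, Taylor's formula on $[t,t+f(t)^{-1/2}]$
gives $P'=O(f^{-1/2})$. So $p=O(f^{-1/2})$, which is \eqref{bounds}.

For (ii), use the supersolution of Claim 3 on $[t_0,\infty)$. We have
$p(t_0)=0<\tilde p(t_0)$. The retirement rate $j(t)=k_0(\bar s-t+t_0)$ is
bounded, and it vanishes after $t_0+\ell^*-\eta$ for some $\eta>0$. For fixed
$M$ and large $t_0$, all active lives exceed $\ell^*-\eta$. So
$\tilde\jmath\ge M^{1/\theta}/C$ up to that date, by Lemma \ref{lm:flux}(i). Fix
$M$ with $M^{1/\theta}/C\ge\|k_0\|_\infty$. Lemma \ref{lm:comp}(ii) gives
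$W\le M$ on $[t_0,\infty)$.

By Claim 1 there is $a\in[t_0,t_0+\bar s]$ with $W\ge-1$ from $a$ on. Before
$a$ nothing is bought, so $Q\le\bar Q$ and $0\le p\le p_{-1}=O(1/f)$. After $a$,
the argument for \eqref{bounds} applies, because the inherited capacity and its
retirement rate are bounded by $\|k_0\|_\infty$.\hfill$\Box$

\section{Proofs of Section \ref{sec:main}}

Let $w^*>0$ solve $\varphi(w^*)\int_0^{\ell^*}e^{-\mu\tau}d\tau=\bar Q$. Take $M$
and $a$ from Proposition \ref{pr:bound}, with $M>w^*+1$.

\begin{lemma}\label{lm:Wk}
If $\int_t^{t+\ell^*}|W-w^*|\,d\tau\to0$, then $k(t,\cdot)\to k^*$ in $L^2$.
\end{lemma}

\begin{proof}
By \eqref{yW},
\[
|y-y_{w^*}|(\tau,\ell)\le G1_\Omega\,\big(|W(\tau)-w^*|+|W(\tau+\ell)-w^*|\big).
\]
By \eqref{mass}, replacing $y$ with $y_{w^*}$ in \eqref{k} changes
$k(t,\cdot)$ by $o(1)$ in $L^1$. The resulting function converges boundedly to
$k^*(s)$ for $s\ne s^*$, by Lemma \ref{lm:flux}(ii). As $k$ is bounded, the
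convergence holds in $L^2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:decay}.}
The first assertion follows from \eqref{bounds} and the form of $\Omega$. Let
$\mu>0$ and $\eta,\eta'\in(0,1)$. For a large date $a'$, take a smooth
nonincreasing scaled price $\tilde W$ that equals $M$ up to $a'$, eventually
equals $w^*+\eta$, and has $|\tilde W'|+|\tilde W''|\le\eta'$. By Lemma
\ref{lm:flux} and \eqref{mass},
\[
\Big(\frac d{dt}+\mu\Big)\big(\tilde N-\Gamma(\tilde p)\big)
=\mu\bar Q\,\Big(\frac{\varphi(\tilde W)}{\varphi(w^*)}-1\Big)+O(\eta')+o(1).
\]
This is positive on $[a',\infty)$ if $\eta'$ is small and $a'$ is large. Lemma
\ref{lm:comp}(i) gives $\limsup W\le w^*+\eta$. In the same way, a scaled price
rising slowly from $-M$ to $w^*-\eta$ is a subsolution. So $W\to w^*$, and Lemma
\ref{lm:Wk} applies.\hfill$\Box$

\medskip
From now on $\mu=0$. The key step is a dissipation estimate. Define
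\begin{align*}
H(t)&=\int\!\!\int_{t-\ell}^t\int_{w^*}^{W(\tau+\ell)}
(y-y_w)(\tau,\ell)\,dw\,d\tau\,\nu(d\ell),\\
D(t)&=\int\!\!\int_{W(t+\ell)}^{W(t)}(y-y_w)(t,\ell)\,dw\,\nu(d\ell).
\end{align*}
Let $\Delta(t,\ell)$ be the maximum of $|y-y_w|(t,\ell)$ over $w$ between
$W(t+\ell)$ and $W(t)$.

\begin{lemma}\label{lm:diss}
The function $H$ has a limit at infinity, $D\ge0$, and
\begin{equation}\label{diss}
\int\Delta(t,\ell)\,d\nu\le C\sqrt{D(t)},\qquad
\int_{a+\bar s}^\infty\big(D+f^{-1-\theta}W'^2\big)\,dt\le C .
\end{equation}
The constant depends on the initial data only through the constants $M,C$ of
Proposition \ref{pr:bound}.
\end{lemma}

\begin{proof}
By \eqref{yW}, $y_w$ is nondecreasing and $G$-Lipschitz in $w$. For $w$ between
$W(t+\ell)$ and $W(t)$, the difference $y-y_w$ is zero or has the sign of
$W(t)-W(t+\ell)$. So the inner integral in $D$ is the integral of $|y-y_w|$
over that interval. The maximum $\Delta$ is attained at $w=W(t+\ell)$, and
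$\Delta\le G|W(t)-W(t+\ell)|$. The inner integral is therefore at least
$\Delta^2/(2G)$. The Cauchy--Schwarz inequality and \eqref{mass} give the first
estimate.

For $t\ge a+\bar s$, differentiation and \eqref{N'} give
\[
H'=-D+\int_{w^*}^{W(t)}(Q'-N_w')\,dw .
\]
Put $B(t)=\int_{w^*}^{W(t)}\big(Q(t)-\Gamma(p_w(t))\big)\,dw$. Then
\begin{equation}\label{lyap}
(H-B)'=-D-W'\,\big(Q-\Gamma(p_{W(t)})\big)
+\int_{w^*}^{W(t)}\big(\Gamma(p_w)-N_w\big)'\,dw .
\end{equation}
Since $Q=\Gamma(p)$ and $p=p_{W(t)}-f^{-1-\theta}W'$, we have
\[
W'\,\big(Q-\Gamma(p_{W(t)})\big)\ge c\,f^{-1-\theta}W'^2 .
\]
By Lemma \ref{lm:flux}(ii) and the bound $p_w'=O(g/f)$, the last term of
\eqref{lyap} is $O(t^{-2}+gf^{-\theta/2})$. This is integrable, because
$gf^{-\theta/2}$ is a constant multiple of $(f^{-\theta/2})'$. Finally, $H$ is
bounded by \eqref{mass}, and $B\to0$ by \eqref{bounds}. Integrating
\eqref{lyap} gives the second estimate and the convergence of $H$.
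\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:main}.}
Clearly (a) implies (b). Theorem \ref{th:wave}(iii), proved below, shows that
(b) implies (c). Assume (c), and put
\[
\Phi(w)=\int_{w^*}^{w}\big(\varphi(w)-\varphi(w')\big)\,dw' .
\]
This function is continuous, vanishes at $w^*$, and is positive elsewhere.

In $H(t)$ and in $Q(t)=N(t)$, replace $y(\tau,\ell)$ with
$y_{W(\tau+\ell)}(\tau,\ell)$. By \eqref{diss} the error is at most
$C\int_{t-\bar s}^t\sqrt D$, which tends to zero. Now integrate first over the
purchases with a given retirement date $\tau+\ell$, and use Lemma
\ref{lm:flux}(ii). This gives
\begin{equation}\label{HQ}
H(t)=\int_t^{t+\ell^*}\Phi(W)\,d\tau+o(1),\qquad
Q(t)=\int_t^{t+\ell^*}\varphi(W)\,d\tau+o(1).
\end{equation}
Since $H$ has a limit, Lemma \ref{lm:Wk} reduces the proof to finding
$t_n\to\infty$ with $H(t_n)\to0$.

By (c) and \eqref{diss}, there are intervals $I_n=[t_n,t_n+\ell^*]$, with
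$t_n\to\infty$, such that
\begin{equation}\label{good}
\int_{I_n}\big(D+f^{-1-\theta}W'^2\big)\,dt=o\big(\delta(t_n)^2\big).
\end{equation}
We claim that
\begin{equation}\label{flat}
\int_{I_n}\int_{I_n}|W^+(t)-W^+(t')|^2\,dt\,dt'\to0 .
\end{equation}
In case (N), $f^{-1-\theta}=\delta^2$. So $\int_{I_n}W'^2\to0$, and
\eqref{flat} follows.

In case (U), fix $\eta>0$ and put $W_\eta=\max\{W,\eta\}$. By Lemma
\ref{lm:P0} there is $c_\eta>0$ such that $f^\theta U\le(1-b)\eta$ whenever $t$
is large and $|\ell-L(t)|\le c_\eta\delta(t)$. For these $\ell$, the slope of
$w\mapsto y_w$ on $[\eta,\infty)$ is $G(1-b)\ge c/\delta$. In the inner integral
of $D$ we have $|y-y_w|\ge|y_{W(t)}-y_w|$. Therefore
\[
D(t)\ge\frac c{\delta(t)}\int_{|\tau-t-L(t)|\le c_\eta\delta(t)}
|W_\eta(t)-W_\eta(\tau)|^2\,d\tau .
\]
If $|t-t'|\le c_\eta\delta(t)/4$ and $t$ is large, the intervals of integration
for $t$ and $t'$ overlap in length at least $c_\eta\delta(t)$. Averaging over
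the overlap gives
\[
|W_\eta(t)-W_\eta(t')|^2\le C_\eta\big(D(t)+D(t')\big).
\]
Any shift $h\in(0,\ell^*)$ splits into $O(1/\delta(t_n))$ equal steps of this
size. By Minkowski's inequality and \eqref{good},
\[
\|W_\eta(\cdot+h)-W_\eta\|_{L^2(t_n,\,t_n+\ell^*-h)}
\le\frac{C_\eta}{\delta(t_n)}\Big(\int_{I_n}D\Big)^{1/2}\to0,
\]
uniformly in $h$. As $|W_\eta-W^+|\le\eta$ and $\eta$ is arbitrary,
\eqref{flat} follows.

By \eqref{flat}, a subsequence of $W^+(t_n+\cdot)$ converges to a constant in
$L^2(0,\ell^*)$. Since $Q\to\bar Q$, the second formula in \eqref{HQ} shows
that this constant is $w^*$. As $w^*>0$, also $W(t_n+\cdot)\to w^*$ in measure.
The first formula in \eqref{HQ} then gives $H(t_n)\to0$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:wave}.}
Let $\psi$ be smooth and $1$-periodic, and put $\Psi=\psi\circ\vartheta$. Since
$L'=O(t^{-2})$, we have $\vartheta(t+L(t))=\vartheta(t)+1+O(t^{-2})$. So on
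$\Omega$,
\begin{equation}\label{taylor}
\Psi(t+\ell)-\Psi(t)=\Psi'(t+L(t))\,(\ell-L(t))+O(\delta^2+t^{-2}).
\end{equation}
Consider the moment $m_\psi(t)=\int_0^{\bar s}\Psi(t+\bar s-s)\,k(t,s)\,ds$ of
the retirement dates. Retirements equal purchases minus $Q'$. Hence, for almost
every $t>t_0$ at which $\Psi$ is defined,
\begin{equation}\label{m'}
m_\psi'=\int\big(\Psi(t+\ell)-\Psi(t)\big)\,y(t,\ell)\,d\nu+\Psi Q' .
\end{equation}

For $t\ge a+\bar s$, compare $y$ with $y_{W(t)}$. Lemma \ref{lm:flux}(ii) and
\eqref{diss} give
\[
\Big|\int(\ell-L(t))\,y\,d\nu\Big|\le C\big(\delta^2+\delta\sqrt D\big).
\]
So the first term of \eqref{m'} is $O(t^{-2}+\delta^2+\delta\sqrt D)$. In the
second term write $Q=\Gamma(p_0)+E$, where $p_0$ is $p_w$ at $w=0$. Then
$\Gamma(p_0)'=O(g/f)$, and $E=O(f^{-1/2})$ by \eqref{bounds}. Since
$f^{-1-\theta}\le\delta^2$, we also have
\[
|E|\le Cf^{-1-\theta}(1+|W'|)
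\le C\big(\delta^2+\delta f^{-(1+\theta)/2}|W'|\big).
\]
Integrate $\Psi E'$ by parts, and apply the Cauchy--Schwarz inequality and
\eqref{diss}. For $t'\ge t\ge a+\bar s$ this gives
\begin{equation}\label{tail}
|m_\psi(t')-m_\psi(t)|\le C\Big[\frac1t+f(t)^{-1/2}
+\Big(\int_t^\infty\delta^2\Big)^{1/2}\Big].
\end{equation}
Here $C$ depends on $\psi$, and on the initial data only through the constants
$M,C$ of Proposition \ref{pr:bound}.

\smallskip
(i) By \eqref{tail}, $m_\psi$ has a limit. It is a positive linear functional
of $\psi$, bounded by $C\int_0^1|\psi|$ because $k$ is bounded. So it equals
$\ell^*\int_0^1\psi F$ for a bounded periodic $F\ge0$. The choice $\psi=1$
gives the mean of $F$.

Every sequence of dates tending to infinity has a subsequence along which
$\vartheta(t_n)\to\vartheta_0$ modulo $1$ and $k(t_n,\cdot)\to k_\infty$ weakly.
By \eqref{k} and the form of $\Omega$, $k_\infty$ vanishes on $(0,s^*)$. Since
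$\vartheta'\to1/\ell^*$,
\[
\int_{s^*}^{\bar s}\psi\Big(\vartheta_0+\frac{\bar s-s}{\ell^*}\Big)
k_\infty(s)\,ds=\ell^*\int_0^1\psi F\qquad\text{for all }\psi .
\]
Hence $k_\infty(s)=F(\vartheta_0+(\bar s-s)/\ell^*)$ on $(s^*,\bar s)$, which is
also the limit of $k_F(t_n,\cdot)$. This proves the convergence. For fixed $t$,
$m_\psi(t)$ is continuous in $x$, and \eqref{tail} is locally uniform in $x$.
So $\int\psi F$ is continuous in $x$. As $F$ is locally uniformly bounded, it
is weakly continuous in $x$.

\smallskip
(ii) By Proposition \ref{pr:bound}(ii), \eqref{tail} holds at
$t=t_0+2\bar s$ with a constant independent of $t_0$. On $[t_0,t_0+2\bar s]$,
the first term of \eqref{m'} is $O(\delta+t^{-2})$, by \eqref{taylor} and
\eqref{mass}. The integral of $\Psi Q'$ over this interval is
$O(f(t_0)^{-1/2})$, by integration by parts and \eqref{bounds}. Therefore
\[
\ell^*\int_0^1\psi F_{t_0}-m_\psi(t_0)\to0\qquad\text{as }t_0\to\infty .
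\]
The profiles $F_{t_0}$ are uniformly bounded, and $k(t_0,\cdot)=k_0$. Passing
to subsequences along which $\vartheta(t_0)$ converges modulo $1$, as in (i),
gives the assertion.

\smallskip
(iii) Any $k_0$ as in (ii) vanishes near $s^*$, so it differs from $k^*$. If
$F_{t_0}$ were constant, then $k_{F_{t_0}}=k^*$. Hence $F_{t_0}$ is nonconstant
for all large $t_0$. The set in question is open by the continuity in (i).
Finally, $\vartheta(t)$ takes every value modulo $1$ at arbitrarily late dates.
So every translate of $F$ gives a weak limit point of $k(t,\cdot)$, and these
do not all coincide when $F$ is nonconstant.\hfill$\Box$

\end{document}
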